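# When Does Online Training Through Time Reach the Optimum? A Residual-Free Convergence Theorem for Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Training Through Time (OTTT) trains spiking neural networks (SNNs) with memory independent of the number of time steps, at the price of a biased update. The existing guarantee for its accumulated variant, OTTTA, bounds the hard-spike risk by five terms, and only one of them is shown to decrease with training. We prove a guarantee without the other four. It applies to leaky integrate-and-fire (LIF) networks of any depth and width with sign-consistent upper layers, on linearly separable data that satisfy an isoperimetric and a coverage condition. For every constant step size, the hard risk converges to its global minimum, with constants independent of the time horizon. For static log-concave inputs and the squared loss, training stops at a global minimizer after finitely many updates. For streaming Gaussian inputs and leak $\lambda$, the excess risk after $K$ iterations is $O(K^{-q})$ for every $q<1-\lambda^2$. A counterexample shows that neither isoperimetry nor coverage can be dropped. We also sharpen every term of the earlier bound under its original hypotheses.

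## 1 Introduction

SNNs communicate through binary events, which makes them cheap to run and hard to train. Backpropagation through time (BPTT) with surrogate derivatives works well, but it stores the whole unrolled network. OTTT keeps one trace per neuron and backpropagates only within the current time step (Xiao et al., 2022).

Anonymous (2026) gave a finite-step guarantee for OTTTA by comparing its update with the gradient of a smoothed network. Under smoothness, stability and Polyak–Łojasiewicz (PL) assumptions, the hard risk exceeds that of a restricted minimizer by at most $O(1/K)$ plus four residual terms. These come from variance, hard–soft mismatch, temporal decoupling and risk transfer.

That result leaves open whether OTTTA ever reaches the optimum. We show that, for the logistic surrogate, its residual terms already bound the risk at every point of the PL region, trained or not. A proof of learning needs a different mechanism.

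Our argument uses no reference gradient. A first-layer neuron can absorb only a limited amount of surrogate-weighted error, which we call credit. Isoperimetry forces a definite share of the network's errors to occur while some first-layer neuron is near threshold, where credit is spent. Together these facts limit the errors. Near-threshold activity is a penalty in the earlier bound, but here it drives convergence.

Our contributions are as follows:

- We prove that OTTTA converges to the global minimum of the hard risk, with no residual term, PL condition, step-size restriction or width requirement (Theorem 1). The result extends to per-step updates and recurrent currents.
- We verify the hypotheses for explicit networks and data, and show that OTTTA can fail forever without isoperimetry or coverage (Section 7).
- These hypotheses differ from those of Anonymous (2026). Under the original ones, we improve all five terms and double both exponents of the threshold tail (Theorem 2).

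## 2 Related Work

**Guarantees for SNN training.** Xiao et al. (2022) relate OTTT to a descent direction for spike representations. Anonymous (2026) is the closest work, and we use its model and objective. Nicholson (2026) analyzes sharpness-aware training of a smooth surrogate objective, and Udupi et al. (2026) study convex training of SNNs. We know of no earlier proof that OTTT minimizes the hard risk.

**Straight-through training without temporal dynamics.** Yin et al. (2019) and Jeong et al. (2025) treat two-layer networks on Gaussian inputs. Long et al. (2021) prove asymptotic convergence of population updates for classes in orthogonal subspaces. They assume bounded iterates, a fixed class-wise readout, and a surrogate bounded below on a half-line. Ying (2026) obtains an optimal $O(1/K)$ error on separable data for the identity surrogate from zero initialization, where training reduces to one perceptron. Eamaz (2027) proves exact fitting for wide networks with rounded activations, differentiating the rounding as the identity. Eilers et al. (2024) study surrogate gradients at infinite width. Several of these works allow more general data than we do. None covers leak, reset and a surrogate that decays on both sides, at arbitrary finite width.

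**Tools.** Our credit bound adapts the perceptron argument of Novikoff (1962), which Brutzkus et al. (2018) carried over to leaky-ReLU hidden layers. Diakonikolas et al. (2020) use density lower bounds to keep a sigmoidal loss informative for a single halfspace. The isoperimetric inequalities are classical. Our new step is to apply them to the spike-pattern cells of an LIF network. The descent step in Theorem 2(a) is that of Ajalloeian & Stich (2020).

## 3 Preliminaries

### 3.1 Spiking Networks and the Hard Risk

A sample $\xi=(x,y)$ has inputs $s^0[t]=x[t]\in\mathbb R^d$ for $t=1,\dots,T$, and a label in a finite set. From zero initial states, layers $l=1,\dots,N$ follow

$$u^l[t]=\lambda\big(u^l[t-1]-Vs^l[t-1]\big)+W^{l-1}s^{l-1}[t]+b^l,\qquad r^l[t]=u^l[t]-V,\qquad s^l[t]=h(r^l[t]).$$

Here $h(r)=\mathbf 1\{r>0\}$, $\lambda\in(0,1)$, $V>0$, and the biases are fixed. For a loss $\ell$ differentiable in its first argument, the hard risk is

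$$F(W)=\mathbb E\,\frac1T\sum_{t}\ell(s^N[t],y).$$

Let $\ell^\star(y)$ be the minimum of $\ell(\cdot,y)$ over binary vectors, and put $e[t]=\ell(s^N[t],y)-\ell^\star(y)$. We scale the loss so that $e[t]\le1$, and write $\mathcal E(W)=F(W)-\mathbb E\,\ell^\star(y)\ge 0$.

The rows of $W^0$ are $w_1,\dots,w_m$. The upper weights are $U=(W^1,\dots,W^{N-1})$.

### 3.2 OTTT and Its Update Rule

The surrogate derivative is $g=h_\delta'$, where $h_\delta(r)=\mathbb E\,h(r+\delta\epsilon)$ and $\epsilon$ has a symmetric continuous density. The logistic surrogate has $h_\delta(r)=1/(1+\exp(-r/\delta))$.

Let $\hat a[t]=\sum_{t'\le t}\lambda^{t-t'}x[t']$ be the input trace and $M^l[t]=\operatorname{diag}g(r^l[t])$. The same-time backward signal at the first layer is

$$\psi[t]=(W^1)^\top M^2[t]\cdots(W^{N-1})^\top M^N[t]\,\nabla_s\ell(s^N[t],y).$$

Write $\operatorname{avg}_k$ for the average over the samples of batch $k$ and over $t$. OTTTA updates

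$$w_{j,k+1}=w_{j,k}-\eta\operatorname{avg}_k\big[\psi_j[t]\,g(r^1_j[t])\,\hat a[t]\big],\tag{1}$$

and treats the other layers in the same way with their own traces.

The batch size is fixed. Given the history $\mathcal F_k$, each sample of batch $k$ has the data law. Samples within a batch may be dependent, so full batches are allowed. The index $R$ is uniform on $\{0,\dots,K-1\}$ and independent of training.

### 3.3 The Earlier Guarantee

Replacing $h$ by $h_\delta$ gives a soft trajectory $(s^\delta,r^\delta)$ with risk $F_\delta$. Let $(s,r)$ be the stacked hard trajectory and $d_\delta=h(r)-h_\delta(r)$. Let $G^{\rm O}$ and $G^{\rm B}$ be the OTTT and BPTT directions as functions of a trajectory. With $\Psi(a)=\mathbb P(|\epsilon|\ge a)$, define

$$\mathcal T(W)=\mathbb E\sum_i\Psi(|r_i|/\delta),\qquad D^2(W)=\mathbb E\|G^{\rm O}(s^\delta,r^\delta)-G^{\rm B}(s^\delta,r^\delta)\|^2 .$$

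The setting of Anonymous (2026) is the following.

- **(S1)** $F_\delta$ is $L_\delta$-smooth and $\nabla F_\delta=\mathbb E\,G^{\rm B}(s^\delta,r^\delta)$.
- **(S2)** The update direction has conditional mean $\mathbb E\,G^{\rm O}(s,r)$ and conditional variance at most $\varsigma^2$.
- **(S3)** $G^{\rm O}$ is $L_{\rm O}$-Lipschitz for the distance $\|s-s'\|+\|r-r'\|$.
- **(S4)** $\|s-s^\delta\|+\|r-r^\delta\|\le\Lambda\|d_\delta\|$.
- **(S5)** The sequence loss is $L_s$-Lipschitz in $s$.
- **(S6)** The iterates stay in a set $\mathcal U$, on which $F_\delta$ has a minimizer $W^\star$ and $2\mu(F_\delta-F_\delta(W^\star))\le\|\nabla F_\delta\|^2$.

Put $\Delta_0=F_\delta(W_0)-F_\delta(W^\star)$. For $\eta\le1/(4L_\delta)$, their theorem states

$$\begin{aligned}\mathbb EF(W_R)-F(W^\star)\le{}&\frac{2\Delta_0}{\mu\eta K}+\frac{L_\delta\eta\varsigma^2}{\mu}+\frac{3L_{\rm O}^2\Lambda^2}{\mu}\mathbb E\mathcal T(W_R)+\frac3\mu\mathbb ED^2(W_R)\\&+L_s\Lambda\Big(\sqrt{\mathbb E\mathcal T(W_R)}+\sqrt{\mathcal T(W^\star)}\Big).\end{aligned}\tag{2}$$

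## 4 Assumptions and Basic Quantities

### 4.1 Assumptions

Theorem 1 uses none of (S1)–(S6). It takes $g$ positive and nonincreasing on $[0,\infty)$, as the logistic, Gaussian and arctangent surrogates are. It covers two input modes. In the *static* mode $x[t]$ does not depend on $t$. In the *streaming* mode it may. Put

$$\vartheta=V+\|b^1\|_\infty,\qquad \Theta=\frac{\vartheta}{1-\lambda},\qquad X_0=\max_j\|w_{j,0}\|.$$

Each first-layer neuron has a *code* $\sigma_j$ that maps labels to $\{\pm1\}$. The neuron is *correct* at time $t$ if $s^1_j[t]=\mathbf 1\{\sigma_j(y)=1\}$. Codes appear only in the analysis. Define

$$\alpha_j[t]=-\sigma_j(y)\psi_j[t],\qquad z_j[t]=\sigma_j(y)\hat a[t].$$

**Assumption 1 (Sign-consistent upper layers).** *There are a set $\mathcal V$ of upper weights and constants $\underline\alpha,\bar\alpha>0$ such that, for every $U\in\mathcal V$, label, first-layer spike train and time $t$:*

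*(i) $\underline\alpha\,e[t]\le\alpha_j[t]\le\bar\alpha$ for all $j$;*

*(ii) $e[t]=0$ if all first-layer neurons are correct at all times up to $t$ (static mode), or at time $t$ (streaming mode).*

We call the network *error-driven* if also $\alpha_j[t]\le\bar\alpha\,e[t]$.

**Assumption 2 (Margin).** *There are unit vectors $w_j^\star$ and $\gamma>0$ with $\langle w_j^\star,z_j[t]\rangle\ge\gamma$ almost surely, for all $j,t$.*

For each $t$, fix a $\sigma$-field $\mathcal G_t$ that determines $y$ and, in the streaming mode, also $x[1],\dots,x[t-1]$. It may include latent variables such as a cluster index.

**Assumption 3 (Isoperimetry).** *There is $\kappa\in(0,1/\gamma]$ such that, almost surely, the conditional law $\nu$ of $\hat a[t]$ given $\mathcal G_t$ satisfies*

$$\nu(S_3)\ge\kappa\operatorname{dist}(S_1,S_2)\,\nu(S_1)\,\nu(S_2)$$

*for every measurable partition $S_1,S_2,S_3$ of $\mathbb R^d$.*

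**Assumption 4 (Coverage).** *Let $\mathcal K_j$ be the closed convex cone generated by the supports of $z_j[1],\dots,z_j[T]$. There are $H\ge2\Theta$, $A<\infty$ and $q\in(0,1]$ such that*

$$p_{j,t}(w):=\mathbb P\big(\langle w,z_j[t]\rangle\ge-H\mid\mathcal G_t\big)\quad\text{satisfies}\quad\|1/p_{j,t}(w)\|_{L^{q/(1-q)}}\le A$$

*for all $j,t$ and all $w\in w_{j,0}+\mathcal K_j$. For $q=1$ the norm is that of $L^\infty$.*

Coverage says that no reachable weight vector makes a neuron wrong and far from threshold on a whole class. Section 7 verifies all four assumptions in concrete cases.

### 4.2 Surrogate Tail and Input Size

Define

$$\chi(\rho)=\sup_{r\ge\rho}r\,g(r),\qquad \hat Z_K=\max_{k<K}\operatorname{avg}_k\|\hat a[t]\|^2,\qquad Z_K=(\mathbb E\hat Z_K^2)^{1/2}.$$

Since $rg(r)\le2\int_{r/2}^rg$, we have $\chi(\rho)\to0$ as $\rho\to\infty$. For bounded inputs, $Z_\infty:=\sup_KZ_K$ is bounded independently of $T$.

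## 5 Main Convergence Result

Set

$$C=\frac{8\,m^{1/q}A\,\bar\alpha}{\underline\alpha\,\kappa\gamma\,\Theta\,g(H+\Theta)},\qquad B_K(\rho)=X_0+\frac{\rho+\Theta+\tfrac12\eta\bar\alpha g(0)Z_K}{\gamma}.$$

**Theorem 1 (Residual-free hard-risk guarantee).** *Suppose Assumptions 1–4 hold. Let the first layer follow (1) with any $\eta>0$, and let $U_k\in\mathcal V$ be any $\mathcal F_k$-measurable upper weights.*

*(a) For every $K\ge1$ and $\rho>0$,*

$$\mathbb EF(W_R)-\inf_WF(W)\le C^q\left(\frac{2B_K(\rho)^2}{\eta\bar\alpha K}+\chi(\rho)\right)^q.\tag{3}$$

*(b) Suppose also that $q=1$, the inputs are bounded and the network is error-driven. Choose $\rho$ with $C\chi(\rho)\le\frac12$. Then*

$$\sum_{k=0}^\infty\Big(\mathbb EF(W_k)-\inf_WF(W)\Big)\le\mathcal M:=\frac{4C\,B_\infty(\rho)^2}{\eta\bar\alpha}.\tag{4}$$

*In particular $F(W_k)\to\inf F$ almost surely. If $U_k$ changes only when $\operatorname{avg}_ke[t]>0$, then almost surely $W_k$ is eventually constant and equal to a global minimizer of $F$.*

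The parameter $\rho$ belongs to the analysis only. Suppose $Z_K=O(\log K)$. Then $\rho=K^{1/4}$ shows that (3) tends to zero for every admissible surrogate. For the logistic surrogate, $\chi(\rho)\le(\rho/\delta)\exp(-\rho/\delta)$ when $\rho\ge\delta$, so $\rho=\delta\log K$ gives

$$\mathbb EF(W_R)-\inf F=O\big((\log^2K/K)^q\big).$$

The step size and the smoothing scale stay fixed, and $T$ does not appear in the bounds.

The condition $U_k\in\mathcal V$ parallels the confinement in (S6), but leaves the first layer free. It holds when the upper layers are frozen or trained with projection. It can also be proved for the unmodified algorithm.

**Corollary 1 (All layers trained with one step size).** *In the setting of Theorem 1(b), suppose $\mathcal V$ contains the closed ball of radius $r_0$ about $U_0$. Suppose the upper-layer OTTTA direction has norm at most $\Gamma\operatorname{avg}_ke[t]$ on $\mathcal V$. Then unprojected OTTTA on all layers stops at a global minimizer with probability at least $1-\eta\Gamma\mathcal M/r_0$. The rescaling $(x,w_{j,0},\eta)\mapsto(cx,w_{j,0}/c,\eta/c^2)$ divides this failure bound by $c^2$.*

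The next corollary treats two settings that Anonymous (2026) leaves open.

**Corollary 2 (Recurrence and per-step updates).** *Theorem 1 holds in the following settings, with $\vartheta$ replaced by $\vartheta+\vartheta'$ and $H$ raised to $2\Theta$ if necessary.*

*(i) Each first-layer neuron receives an extra current of magnitude at most $\vartheta'$ that is a fixed function of the network's earlier spikes.*

*(ii) The batch size is one, $U$ is frozen, the inputs are bounded, and each of the $T$ terms of (1) is applied as soon as it is computed (OTTTO). Here $\vartheta'=\eta\bar\alpha g(0)\sup\|\hat a\|\sup\|x\|$, and the bounds concern the loss incurred online. Under the conditions of (b), the weights still stop at a global minimizer of $F$.*

Our last result returns to the original hypotheses. Put $\tau(W)=\frac12\min\{\mathcal T(W),\sqrt{\mathcal T(W)}\}$.

**Theorem 2 (Sharpening under the original hypotheses).**

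*(a) Under (S1)–(S6), for $\eta\le1/L_\delta$,*

$$\begin{aligned}\mathbb EF(W_R)-F(W^\star)\le{}&\frac{\Delta_0}{\mu\eta K}+\frac{L_\delta\eta\varsigma^2}{2\mu}+\frac{L_{\rm O}^2\Lambda^2}{\mu}\mathbb E\tau(W_R)^2+\frac1\mu\mathbb ED^2(W_R)\\&+L_s\Lambda\big(\mathbb E\tau(W_R)+\tau(W^\star)\big).\end{aligned}$$

*(b) Suppose also that the surrogate is logistic with $\delta\le\frac12$, and that (S3) holds for all arrays of spikes and margins. Then every $W\in\mathcal U$ satisfies*

$$F(W)-F(W^\star)\le\frac5{2\mu}\big(L_{\rm O}^2\Lambda^2\mathcal T(W)+D^2(W)\big)+L_s\Lambda\big(\tau(W)+\tau(W^\star)\big).$$

Part (a) improves (2) term by term. For small tails it replaces $\mathcal T$ by $\mathcal T^2$ and $\sqrt{\mathcal T}$ by $\mathcal T$. In the setting of (b), the bound (2) holds with its first two terms deleted, for any algorithm that stays in $\mathcal U$. It therefore cannot distinguish a trained network from its initialization.

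## 6 Convergence Analysis: Bounding Credit from Both Sides

We state two bounds on credit and combine them. Their proofs are in Appendix A.1.

### 6.1 The Update in Credit Form

The *credit* of neuron $j$ is $\beta_j[t]=\alpha_j[t]\,g(r_j^1[t])\ge0$. Write $\bar\beta_{j,k}=\operatorname{avg}_k\beta_j[t]$. Then (1) becomes

$$w_{j,k+1}=w_{j,k}+\eta\operatorname{avg}_k\big[\beta_j[t]z_j[t]\big],\tag{5}$$

so $w_{j,k}\in w_{j,0}+\mathcal K_j$ almost surely.

Let $c_t=\sum_{i=0}^{t-1}\lambda^i$. Unrolling the dynamics gives

$$r_j^1[t]=\langle w_j,\hat a[t]\rangle+c_tb_j^1-V-V\sum_{t'<t}\lambda^{t-t'}s_j^1[t'].$$

Hence

$$\big|r_j^1[t]-\langle w_j,\hat a[t]\rangle\big|\le\vartheta c_t\le\Theta.\tag{6}$$

The reset, whose derivative OTTT omits, thus enters only as a bounded offset.

By (6), the weights $w_j=(2\Theta/\gamma)w_j^\star$ make every first-layer neuron correct at all times. With Assumption 1(ii), this gives $\mathcal E(W)=F(W)-\inf F$.

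### 6.2 Upper and Lower Bounds on Credit

Let $n_K=K$. For an error-driven network we may instead take $n_K=\sum_{k<K}\operatorname{avg}_ke[t]$. Put

$$P=\rho+\Theta+\tfrac12\eta\bar\alpha g(0)\hat Z_K,\qquad Q=2(X_0+P/\gamma)+\sqrt{2\eta\bar\alpha\chi(\rho)n_K}.$$

**Proposition 1 (Credit is limited).** *Under Assumptions 1 and 2, almost surely, for every $j$,*

$$\max_{k\le K}\|w_{j,k}\|\le Q,\qquad \eta\gamma\sum_{k<K}\bar\beta_{j,k}\le Q.$$

**Proposition 2 (Errors consume credit).** *Under Assumptions 1, 3 and 4, let $U\in\mathcal V$, $w_j\in w_{j,0}+\mathcal K_j$ and $X=\max_j\|w_j\|$. Then*

$$\mathcal E(W)^{1/q}\le\frac{m^{1/q-1}A}{\underline\alpha\,g(H+\Theta)}\Big(2+\frac X{\kappa\Theta}\Big)\;\mathbb E\,\frac1T\sum_{t,j}\beta_j[t].$$

The factor in Proposition 2 is linear in $X$. A pointwise lower bound on the logistic surrogate would give a factor exponential in $X$, which is too large for the next step.

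### 6.3 From Credit to the Hard-Risk Guarantee

*Proof of Theorem 1.* Apply Proposition 2 to $W_k$, conditionally on $\mathcal F_k$. The expectation on its right side equals $\mathbb E[\sum_j\bar\beta_{j,k}\mid\mathcal F_k]$. Summing over $k$ gives

$$\sum_{k<K}\mathbb E\,\mathcal E(W_k)^{1/q}\le\frac{m^{1/q-1}A}{\underline\alpha\,g(H+\Theta)}\,\mathbb E\sum_{k<K}\Big(2+\frac{\max_j\|w_{j,k}\|}{\kappa\Theta}\Big)\sum_j\bar\beta_{j,k}.$$

We have $Q\ge2\Theta/\gamma\ge2\kappa\Theta$. By Proposition 1, the sum inside the expectation is therefore at most $\frac{2Q}{\kappa\Theta}\cdot\frac{mQ}{\eta\gamma}$. Minkowski's inequality gives $\mathbb E(X_0+P/\gamma)^2\le B_K(\rho)^2$, so

$$\mathbb EQ^2\le8B_K(\rho)^2+4\eta\bar\alpha\chi(\rho)\,\mathbb En_K.$$

Consequently

$$\sum_{k<K}\mathbb E\,\mathcal E(W_k)^{1/q}\le\frac{C\,\mathbb EQ^2}{4\eta\bar\alpha}\le C\Big(\frac{2B_K(\rho)^2}{\eta\bar\alpha}+\chi(\rho)\,\mathbb En_K\Big).\tag{7}$$

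For (a), take $n_K=K$, divide by $K$ and apply Jensen's inequality.

For (b), take the second choice of $n_K$. Then $\mathbb En_K$ is finite and equals the left side of (7). Absorbing it and letting $K\to\infty$ proves (4).

It follows that $\sum_k\mathcal E(W_k)$ and $\sum_k\operatorname{avg}_ke[t]$ are almost surely finite. Since $\operatorname{avg}_ke[t]$ takes finitely many values, it is eventually zero. From then on no weight changes. Because $\mathcal E(W_k)\to0$, the final weights have $\mathcal E=0$. □

## 7 Instances and a Counterexample

Proofs for this section are in Appendix A.3.

### 7.1 Networks

Give every neuron $i$ in layers $1,\dots,N$ a code $\sigma_i$. Choose a connection graph between consecutive layers in which $j\to i$ occurs only if $\sigma_i=\pm\sigma_j$, and every non-output neuron has an outgoing connection. For a neuron above the first layer, let $I_i^+$ and $I_i^-$ be the maximum and minimum of its current $b_i+\sum_jW_{ij}s_j$ over binary $s$.

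**Proposition 3.** *Let $\mathcal V$ consist of the upper weights for which each connection has sign $\sigma_i\sigma_j$ and magnitude in $[\omega,\bar\omega]\subset(0,\infty)$, and*

$$I_i^-\le(1-\lambda)V,\qquad I_i^+>V.$$

*In the streaming mode, require also $I_i^-\ge0$ and $I_i^+\le(2-\lambda)V$. Suppose $e=0$ when all output neurons are correct, and $\underline c\,e\le-\sigma_i(y)\,\partial_i\ell(s,y)\le\bar c$ for all binary $s$, with $\underline c>0$.*

*Then Assumption 1 holds with constants independent of $T$. If $|\partial_i\ell|\le\bar c\,e$, the network is error-driven and the constant $\Gamma$ of Corollary 1 is finite.*

The proposition covers the following cases.

- **Two classes, any depth.** With codes $\pm y$, the network may be fully connected with any widths. One example has zero upper biases and positive upper weights with row sums in $(V,(2-\lambda)V)$. The squared loss on one output neuron is error-driven.
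- **Two classes, one hidden layer.** With one output neuron, the signs are unrestricted, since they define the codes.
- **More classes.** Softmax cross-entropy qualifies, with one branch of the network per class.

For $N\ge2$, the upper-layer margins of these networks are bounded on $\mathcal V$. Hence $\mathcal T(W_k)$, and with it the right side of (2), stays above a positive constant for all $K$. The right side of (3) tends to zero.

### 7.2 Data

**Proposition 4.** *Assumptions 2–4 hold in the following cases, for every first-layer initialization and with constants independent of $T$.*

*(a) Static log-concave inputs. The labels are $\pm1$ and the codes are $\pm y$. The vector $yx$ is independent of $y$, with a log-concave law $\nu_0$ supported in $\{z:\|z\|\le\bar x,\ \langle w^\star,z\rangle\ge\gamma\}$, where $\|w^\star\|=1$. Then $q=1$, $\kappa=(1-\lambda)/\bar x$, and $A$ depends only on $\nu_0$. If $\nu_0$ is invariant under negating the component orthogonal to $w^\star$, then $A=2$.*

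*(b) Streaming Gaussian inputs. The codes are arbitrary and $x[t]=a_t\phi_y+\zeta_t$. The class directions $\phi_c$ are orthonormal and $a_t\in[\underline a,\bar a]\subset(0,\infty)$. The $\zeta_t$ are i.i.d. $\mathcal N(0,\Sigma)$, independent of $(y,a)$, with $\Sigma\phi_c=0$ for all $c$. Then every $q<1-\lambda^2$ is admissible, and $Z_K=O(\log K)$.*

In case (a) with the squared loss, OTTTA therefore reaches population risk exactly zero after finitely many updates. In case (b) with the logistic surrogate, its excess risk is $O(K^{-q})$ for every $q<1-\lambda^2$.

### 7.3 Separability Alone Is Not Enough

**Proposition 5.** *There is an error-driven network with five hidden neurons, frozen output weights and the logistic surrogate, together with a ten-point data set and an initialization, with the following properties. Assumptions 1, 2 and 4 hold for one choice of $\mathcal G_1$, and Assumptions 1, 2 and 3 hold for another. Yet $\inf F=0$, while full-batch OTTTA has $F(W_k)=\frac12$ for all $k$ and all $\eta>0$.*

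## 8 Discussion and Limitations

Theorem 1 shows that OTTTA can find the optimum without any control on its distance from the BPTT gradient. It is enough that the signal reaching each first-layer neuron has the right sign and that errors do not all occur far from threshold.

The hypotheses of Theorem 1 do not follow from (S1)–(S6). Under those alone, our improvement is Theorem 2(a). Theorem 1 needs linearly separable traces and noiseless labels, so it does not explain performance on benchmarks such as CIFAR. The upper layers carry signals through their full LIF dynamics, but the learning we certify takes place in the first layer. In Corollary 1 the upper weights move little. The constants can be exponential in the depth and, for the logistic surrogate, in $H/\delta$. We do not claim that the exponent $1-\lambda^2$ is optimal.

## 9 Conclusion

For sign-consistent LIF networks on separable data with isoperimetry and coverage, OTTTA minimizes the hard-spike risk at every width, depth, horizon and constant step size. The variance, hard–soft, temporal-decoupling and transfer terms of the earlier guarantee all disappear. Label noise and nonlinear decision boundaries remain open.

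## A Additional Theory and Proofs

### A.1 Proofs of the Two Credit Bounds

**Proof of Proposition 1.** Fix $j$ and drop it from the notation. By (6), and by separating the cases $|r|\le\rho$ and $|r|>\rho$,

$$\beta\langle w,z\rangle\le\alpha\,g(r)(|r|+\Theta)\le\beta(\rho+\Theta)+\alpha\chi(\rho).$$

By Cauchy–Schwarz and $\beta\le\bar\alpha g(0)$, for $k<K$,

$$\|\operatorname{avg}_k[\beta z]\|^2\le\bar\alpha g(0)\,\bar\beta_k\hat Z_K.$$

Squaring (5) therefore gives

$$\|w_{k+1}\|^2\le\|w_k\|^2+2\eta P\bar\beta_k+2\eta\chi(\rho)\operatorname{avg}_k\alpha.$$

Let $J_k=\eta\sum_{i<k}\bar\beta_i$. Since $\sum_{i<K}\operatorname{avg}_i\alpha\le\bar\alpha n_K$, for $k\le K$ we obtain

$$\|w_k\|^2\le X_0^2+2PJ_k+2\eta\bar\alpha\chi(\rho)n_K.$$

Assumption 2 and (5) give $\gamma J_k\le\langle w^\star,w_k-w_0\rangle\le\|w_k\|+X_0$. Substituting this and completing the square,

$$(\|w_k\|-P/\gamma)^2\le(X_0+P/\gamma)^2+2\eta\bar\alpha\chi(\rho)n_K.$$

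Thus $\|w_k\|+X_0\le Q$, which proves both claims. □

**Proof of Proposition 2.** Fix $t$ and condition on $\mathcal G_t$. Let $\nu$ be the conditional law of $\hat a[t]$, and let $p=\min_jp_{j,t}(w_j)$. Define the near-threshold set

$$S=\{a:\ |\langle w_j,a\rangle|\le H\text{ for some }j\}.$$

For $\pi\in\{\pm1\}^m$, define a cell and its core:

$$\Omega_\pi=\{a:\ \pi_j\sigma_j(y)\langle w_j,a\rangle>\Theta\ \ \forall j\},\qquad\Omega_\pi^\circ=\{a:\ \pi_j\sigma_j(y)\langle w_j,a\rangle>H\ \ \forall j\}.$$

The cells are disjoint, the cores partition $S^c$, and $\Omega_\pi\setminus\Omega_\pi^\circ\subset S$.

*Step 1: the loss is constant on each cell.* Suppose $\hat a[t]\in\Omega_\pi$. By (6), neuron $j$ is correct at time $t$ exactly when $\pi_j=1$.

In the streaming mode, all earlier spikes are $\mathcal G_t$-measurable. In the static mode, $\hat a[t']=(c_{t'}/c_t)\hat a[t]$, so

$$\pi_j\sigma_j(y)\langle w_j,\hat a[t']\rangle>\Theta c_{t'}/c_t\ge\vartheta c_{t'}.$$

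By (6), neuron $j$ is then correct at any time $t'$ exactly when $\pi_j=1$.

In both modes, $\pi$ and $\mathcal G_t$ determine the first-layer spikes up to time $t$. So on $\Omega_\pi$ the loss $e[t]$ equals a $\mathcal G_t$-measurable number $e_\pi$. Assumption 1(ii) gives $e_{(1,\dots,1)}=0$.

*Step 2: every other cell has mass near its boundary.* Suppose $\pi_j=-1$ for some $j$. Put $a_\pi=\nu(\Omega_\pi^\circ)$ and $b_\pi=\nu(\Omega_\pi\setminus\Omega_\pi^\circ)$. We claim

$$p\,a_\pi\le\Big(1+\frac X{\kappa\Theta}\Big)b_\pi.\tag{8}$$

We may assume $a_\pi>0$, so that $X>0$. On the core $\langle w_j,z_j[t]\rangle<-H$, and hence $1-a_\pi\ge p$. The distance from $\Omega_\pi^\circ$ to $\Omega_\pi^c$ is at least $(H-\Theta)/X\ge\Theta/X$. Assumption 3 gives

$$\frac X{\kappa\Theta}\,b_\pi\ge a_\pi(1-a_\pi-b_\pi)\ge p\,a_\pi-b_\pi,$$

which is (8).

*Step 3: summing over cells.* Let $f=\mathbb E[e[t]\mid\mathcal G_t]$ and $f_S=\mathbb E[e[t]\mathbf 1\{\hat a[t]\in S\}\mid\mathcal G_t]$. Multiply (8) by $e_\pi$, sum over $\pi\neq(1,\dots,1)$, and add $pf_S\le f_S$. This gives

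$$pf\le\Big(2+\frac X{\kappa\Theta}\Big)f_S.$$

On $S$, some neuron has $|r_j^1[t]|\le H+\Theta$ by (6). Assumption 1(i) then gives $\sum_j\beta_j[t]\ge\underline\alpha\,g(H+\Theta)\,e[t]$. Therefore

$$\mathbb E[pf]\le\frac{2+X/(\kappa\Theta)}{\underline\alpha\,g(H+\Theta)}\,\mathbb E\sum_j\beta_j[t].\tag{9}$$

*Step 4: removing $p$.* For $q<1$ put $\theta=q/(1-q)$. Then $\mathbb Ep^{-\theta}\le mA^\theta$. Since $0\le f\le1$, Hölder's inequality gives

$$\mathbb Ef\le\mathbb E\big[(pf)^qp^{-q}\big]\le\big(m^{1/q-1}A\,\mathbb E[pf]\big)^q.$$

For $q=1$ the same bound follows from $p\ge1/A$. Combine it with (9), average over $t$, and use the convexity of $u\mapsto u^{1/q}$. □

### A.2 Proofs of the Corollaries

**Proof of Corollary 1.** Consider the run that skips any upper-layer update that would leave $\mathcal V$. Theorem 1(b) applies to it. By Markov's inequality, it satisfies $\eta\Gamma\sum_k\operatorname{avg}_ke[t]\le r_0$ with probability at least $1-\eta\Gamma\mathcal M/r_0$. On this event, every proposed upper iterate lies within $r_0$ of $U_0$. No update is skipped, so the run coincides with unprojected OTTTA.

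The rescaling maps $(\gamma,\kappa,X_0,Z_\infty)$ to $(c\gamma,\kappa/c,X_0/c,c^2Z_\infty)$ and leaves $A$, $H$ and $\Gamma$ unchanged. So $C$ and $\mathcal M$ are unchanged, while $\eta$ is divided by $c^2$. □

**Proof of Corollary 2.** The proof of Theorem 1 uses only three facts about the first layer: the update (5), the bound (6), and that spikes before time $t$ are determined by $W_k$, the label and the earlier inputs. Raising $H$ preserves Assumption 4.

In case (i), all three facts hold with $\vartheta+\vartheta'$ in place of $\vartheta$.

In case (ii), let $w_{j,k}$ be the weight at the start of sequence $k$. Within the sequence it moves by at most $\eta\bar\alpha g(0)\sup\|\hat a\|$, which changes each input current by at most $\vartheta'$. So the three facts hold for the online trajectory. Under the conditions of (b), the weights are eventually constant, with expected online excess loss zero. At those weights, almost surely no update occurs within a sequence. The online and fixed-weight trajectories then agree, so $\mathcal E=0$. □

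### A.3 Proofs for Section 7

**Proof of Proposition 3.** Let $\bar I$ bound all $|I_i^\pm|$ on $\mathcal V$. Unrolling the dynamics shows that every upper-layer margin has magnitude at most $\bar r=(\bar I+V)/(1-\lambda)$.

Expand $\psi_j[t]$ over paths from $j$ to the output layer. Each edge $i'\to i$ satisfies $\sigma_{i'}(y)W_{ii'}=\sigma_i(y)|W_{ii'}|$. A path ending at output $i$ therefore contributes to $\alpha_j[t]$ the product of its weight magnitudes, its surrogate factors and $-\sigma_i(y)\partial_i\ell$. All these contributions are nonnegative.

There is at least one path and there are at most $n^{N-1}$, where $n$ is the largest width. So (i) holds with

$$\underline\alpha=\underline c\,(\omega g(\bar r))^{N-1},\qquad\bar\alpha=\bar c\,(n\bar\omega g(0))^{N-1}.$$

The same expansion gives the error-driven property. It also gives a finite $\Gamma$, because each spike trace is at most $1/(1-\lambda)$.

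For (ii), suppose all presynaptic neurons of $i$ are correct. Its current is then $I_i^+$ if $\sigma_i(y)=1$, and $I_i^-$ otherwise.

- In the static mode this holds at all times up to $t$. A constant current above $V$ causes a spike at every step. A constant current at most $(1-\lambda)V$ never causes one.
- In the streaming mode all currents lie in $[0,(2-\lambda)V]$, so by induction $u-Vs\in[0,V]$. The current $I_i^+$ then causes a spike and $I_i^-$ does not, whatever the past.

So $i$ is correct. Induction over the layers completes the proof. □

**Proof of Proposition 4(a).** Take $\mathcal G_t=\sigma(y)$ and $w_j^\star=\pm w^\star$. Assumption 2 holds because $\hat a[t]=c_tx$ and $c_t\ge1$.

A log-concave law whose support has diameter at most $D_0$ satisfies

$$\nu(S_3)\ge\frac{2\operatorname{dist}(S_1,S_2)}{D_0}\min\{\nu(S_1),\nu(S_2)\}$$

for every measurable partition (Dyer & Frieze, 1991; Lovász & Simonovits, 1993). Taking $D_0=2\bar x/(1-\lambda)$ gives Assumption 3.

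Take $H=\max\{2\Theta,X_0\bar x/(1-\lambda)\}$, so that $|\langle w_{j,0},z_j[t]\rangle|\le H$. Let $\mathcal K$ be the closed convex cone generated by the support of $\nu_0$. It remains to bound $\nu_0(\langle v,z\rangle\ge0)$ from below over unit vectors $v\in\mathcal K$.

The function $v\mapsto\nu_0(\langle v,z\rangle>0)$ is positive on these vectors. Otherwise $\langle v,\cdot\rangle\le0$ on the support, hence on $\mathcal K$, and so $\|v\|^2\le0$. The function is lower semicontinuous by Fatou's lemma. By compactness it has a positive minimum, which we take as $1/A$.

In the symmetric case, let $z'$ be the reflection of $z$. Then $\langle v,z+z'\rangle=2\langle v,w^\star\rangle\langle z,w^\star\rangle\ge0$, so the probability is at least $\frac12$. □

**Proof of Proposition 4(b).** Let $\mathcal G_t$ be generated by $y$, all the $a_{t'}$, and $\zeta_1,\dots,\zeta_{t-1}$. With $n_c$ classes, the vector $w_j^\star=n_c^{-1/2}\sum_c\sigma_j(c)\phi_c$ gives Assumption 2 with $\gamma=\underline a/\sqrt{n_c}$.

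For Assumption 3, first let $\nu$ be standard Gaussian, and let $\Phi$ be the normal distribution function. Suppose $\nu(S_1)=\Phi(u)$ and $\operatorname{dist}(S_1,S_2)=v>0$. By Gaussian isoperimetry (Borell, 1975), the open $v$-neighborhood of $S_1$ has measure at least $\Phi(u+v)$. Since $\Phi'\ge\Phi(1-\Phi)$,

$$\nu(S_3)\ge\Phi(u+v)-\Phi(u)\ge v\,\Phi(u)\big(1-\Phi(u+v)\big)\ge v\,\nu(S_1)\nu(S_2).$$

The conditional law of $\hat a[t]$ is a $\|\Sigma\|_{\rm op}^{1/2}$-Lipschitz image of a standard Gaussian. So $\kappa=\min\{\|\Sigma\|_{\rm op}^{-1/2},1/\gamma\}$ works.

For Assumption 4, take $H=\max\{2\Theta,X_0\bar a/(1-\lambda)\}$. Every $v\in\mathcal K_j$ has $\sigma_j(c)\langle v,\phi_c\rangle\ge0$ for all $c$. So for $w\in w_{j,0}+\mathcal K_j$,

$$\langle w,z_j[t]\rangle\ge-H+\sigma_j(y)\sum_{t'\le t}\lambda^{t-t'}\langle w,\zeta_{t'}\rangle.$$

If $\Sigma w=0$, then $p_{j,t}(w)=1$. Otherwise, integrating over $\zeta_t$ gives $p_{j,t}(w)\ge\Phi(-\bar s|Y|)$, where $Y$ is standard normal and $\bar s^2=\lambda^2/(1-\lambda^2)$. The moment $\mathbb E\,\Phi(-\bar s|Y|)^{-\theta}$ is finite when $\theta\bar s^2<1$. For $\theta=q/(1-q)$, this is the condition $q<1-\lambda^2$.

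Finally, $\|\hat a[t]\|^2$ has an exponential moment bounded uniformly in $t$. By convexity, so does $\operatorname{avg}_k\|\hat a[t]\|^2$. A union bound gives $Z_K=O(\log K)$. □

**Proof of Proposition 5.** Take $T=1$ and $N=2$. For $i\in\mathbb Z_5$ let

$$v_i=\big(\tfrac15,\ \cos\tfrac{2\pi i}5,\ \sin\tfrac{2\pi i}5\big).$$

The data are the ten pairs $(yv_i,y)$ with $y=\pm1$. The five hidden neurons have bias $V$ and code $y$, so $r_j^1=\langle w_j,x\rangle$. The output neuron has zero bias and all weights equal to $2V/9$. It fires only when all five hidden neurons fire. The loss is $(s-\mathbf 1\{y=1\})^2$.

Assumption 1 holds by Proposition 3, and Assumption 2 holds with $\gamma=\frac15$. Hence $\inf F=0$. For $\mathcal G_1=\sigma(y)$, Assumption 4 follows from the compactness argument in Proposition 4(a), which did not use log-concavity. For $\mathcal G_1=\sigma(x,y)$, the conditional law is a point mass and Assumption 3 is trivial.

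Let the weight $w$ of neuron $0$ have third coordinate zero. Let neuron $j$ have the rotation of $w$ by $2\pi j/5$ about the first axis. Write $a_i=\langle w,v_i\rangle=a_{-i}$, and consider the region

$$\mathcal R_L=\{w:\ a_1\ge L,\ \ a_0-a_1\ge L,\ \ -a_2-a_1\ge L\}.$$

At $\bar v=(v_1+v_{-1})/2$ we have $(a_0,a_1,a_2)=(0.349\ldots,\,0.135\ldots,\,-0.21)$. All three linear forms are positive there, so a large multiple of $\bar v$ lies in $\mathcal R_L$. Start from such a point.

For $w\in\mathcal R_L$, each positive input activates three hidden neurons and each negative input activates two. The output is always silent, so $F=\frac12$. Negative samples contribute no update, and all positive samples have the same $\alpha_j>0$. The update therefore preserves the symmetry. It moves $w$ by a positive multiple of

$$\bar v+\frac{g(a_0)}{2g(a_1)}v_0+\frac{g(a_2)}{2g(a_1)}(v_2+v_{-2}).$$

For the logistic surrogate, both coefficients are at most $2\exp(-L/\delta)$. For large $L$, the update thus increases all three linear forms. So $\mathcal R_L$ is invariant for every $\eta>0$. □

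### A.4 Proof of Theorem 2

By the symmetry of $\epsilon$, each coordinate of $d_\delta$ has magnitude exactly $\frac12\Psi(|r_i|/\delta)\le\frac12$. Hence $\mathbb E\|d_\delta\|_1=\mathcal T/2$ and $\mathbb E\|d_\delta\|^2\le\mathcal T/4$. Using $\|d_\delta\|\le\|d_\delta\|_1$ and Jensen's inequality, we get $\mathbb E\|d_\delta\|\le\tau$. Then (S1) and (S3)–(S5) give

$$|F-F_\delta|\le L_s\Lambda\tau,\qquad\|\mathbb E\,G^{\rm O}(s,r)-\nabla F_\delta\|\le L_{\rm O}\Lambda\tau+D.\tag{10}$$

**Part (a).** Let $\mathbf b_k=\mathbb E\,G^{\rm O}(s,r)-\nabla F_\delta$, evaluated at $W_k$. Smoothness and $\eta L_\delta\le1$ give

$$\mathbb E[F_\delta(W_{k+1})\mid\mathcal F_k]\le F_\delta(W_k)-\frac\eta2\|\nabla F_\delta(W_k)\|^2+\frac\eta2\|\mathbf b_k\|^2+\frac{L_\delta\eta^2\varsigma^2}2.$$

Put $\Delta_k=\mathbb EF_\delta(W_k)-F_\delta(W^\star)\ge0$. By (S6) and (10),

$$\mu\eta\Delta_k\le\Delta_k-\Delta_{k+1}+\eta\,\mathbb E\big[L_{\rm O}^2\Lambda^2\tau(W_k)^2+D^2(W_k)\big]+\frac{L_\delta\eta^2\varsigma^2}2.$$

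Sum over $k<K$ and divide by $\mu\eta K$. Then apply the first bound of (10) at $W_R$ and at $W^\star$.

**Part (b).** Fix $W$, $\xi$, the hard spikes, and all margins below the output layer. Every OTTT path passes through exactly one output surrogate. So $G^{\rm O}=\mathsf A\,g(r^N)$ for a linear map $\mathsf A$ that does not depend on the stacked output margins $r^N$.

Vary $r^N$ near a point at which every coordinate maximizes $|g'|$. Then (S3) gives

$$\|\mathsf A\|_{\rm op}\le L_{\rm O}/\|g'\|_\infty=6\sqrt3\,\delta^2L_{\rm O}.$$

For the logistic surrogate, $\delta g(r_i)=|d_{\delta,i}|(1-|d_{\delta,i}|)$. Hence $\delta^2g(r_i)^2\le\frac4{27}|d_{\delta,i}|$, and $\mathbb E\|g(r^N)\|^2\le2\mathcal T/(27\delta^2)$. It follows that

$$\mathbb E\|G^{\rm O}(s,r)\|\le2\sqrt2\,\delta L_{\rm O}\sqrt{\mathcal T}.$$

Next, $d_\delta=(s-s^\delta)+(h_\delta(r^\delta)-h_\delta(r))$ is nonzero, and $h_\delta$ is $1/(4\delta)$-Lipschitz. So (S4) forces $\Lambda\ge\min\{1,4\delta\}\ge2\delta$. With (10), this gives

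$$\|\nabla F_\delta\|\le D+\big(\tfrac12+\sqrt2\big)L_{\rm O}\Lambda\sqrt{\mathcal T}\le D+2L_{\rm O}\Lambda\sqrt{\mathcal T}.$$

By Cauchy–Schwarz, $\|\nabla F_\delta\|^2\le5(D^2+L_{\rm O}^2\Lambda^2\mathcal T)$. The PL inequality in (S6) and the first bound of (10) complete the proof. □
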